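# Rigidity of Integer Hulls of Translated Smooth Cones

Claude

*Autonomous unpublished manuscript*

## Summary

Let $\mathbf C\subseteq\mathbb R^m$, $m\ge3$, be a regular cone whose boundary is of class $C^2$ away from the apex ($C^4$ if $m=3$), and let $b\in\mathbb Q^m\setminus\mathbb Z^m$. We prove that the closed integer hull of $b+\mathbf C$ has a finite description up to symmetry if and only if $\mathbf C$ is a rational Lorentz cone. The same cones are characterized by a description with bounded integrality gaps and, for $m\ge7$, by finite split rank.

For every other such cone, and for the exponential cone, the Chvátal–Gomory rank of $b+\mathbf C$ is infinite. With extra variables and linear constraints, cuts from disjunctions of any fixed size also fail to terminate. The cause is a rigidity theorem: the unimodular images of these cones approximate every Lorentz cone. The orders of differentiability in that theorem cannot be lowered.

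## Notation and Definitions

### Cones

A cone is *regular* if it is closed, convex, pointed and full-dimensional. A *Lorentz cone* is one of the two halves of $\{Q\ge0\}$, where $Q$ is a quadratic form of signature $(1,m-1)$. It is *rational* if $Q$ can be chosen with integer coefficients. Cones converge if their intersections with the unit ball converge in the Hausdorff metric. We always assume $m\ge3$.

**Definition 1 (Smooth, curved).** An open set of boundary rays of a regular cone is *smooth* if its trace on a compact cross-section is a hypersurface of class $C^2$, or of class $C^4$ when $m=3$. It is *curved* if, in addition, the second fundamental form is definite everywhere on it. The cone is *smooth* if the set of all its boundary rays is smooth.

**Definition 2 (Universal cone).** Let $\Gamma_N=\{\gamma\in SL_m(\mathbb Z):\gamma\equiv I \bmod N\}$. A regular cone $\mathbf C$ is *universal* if, for every $N$, every Lorentz cone in $\mathbb R^m$ is a limit of cones $\gamma\mathbf C$ with $\gamma\in\Gamma_N$.

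### Integer hulls

All variables are integer. For a closed convex set $K\subseteq\mathbb R^n$, put $K_I=\overline{\rm conv}(K\cap\mathbb Z^n)$. A *valid inequality* is an inequality $c^Tx\ge\delta$ with integer data that holds on $K_I$. Its *gap* is $\delta-\inf_Kc^Tx$.

**Definition 3 (Finite descriptions).** The set $K$ has *bounded gap* if, for some $D$, the valid inequalities of gap at most $D$ cut $K_I$ out of $K$. It is *periodic* if $K_I$ is cut out of $K$ by finitely many valid inequalities and their images under the affine unimodular maps preserving $K$.

**Definition 4 (Ranks).** We use three closures of $K$.

- The *Chvátal–Gomory (CG) closure* adds the inequalities $c^Tx\ge\lceil\inf_Kc^Tx\rceil$, $c\in\mathbb Z^n$.
- The *split closure* is the intersection of the sets ${\rm conv}(K\setminus\{\pi_0<\pi^Tx<\pi_0+1\})$ over integer $\pi,\pi_0$. These sets are closed [5].
- The *$k$-term closure* adds every linear inequality that holds on $K\cap(D_1\cup\dots\cup D_k)$ for some convex sets $D_1,\dots,D_k$ covering $\mathbb Z^n$.

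The corresponding *rank* is the number of rounds needed to reach $K_I$.

The $k$-term cuts include split cuts when $k\ge2$, cuts from lattice-free polyhedra with $k$ facets, and cuts from branching trees with $k$ leaves.

### Others

- Put $d=m-2$. For $(x,y,z)\in\mathbb R^d\times\mathbb R\times\mathbb R$, let $Q_0=yz-|x|^2$ and $\mathbf L=\{Q_0\ge0,\ y+z\ge0\}$.
- Let $G=SL_m(\mathbb R)$, and let $H$ be the identity component of $SO(Q_0)$.
- The length of a shortest nonzero vector of a lattice $\Lambda$ is ${\rm sys}(\Lambda)$.

## Preliminary Results

### Integer hulls of conic sets

A rational polyhedron has a polyhedral integer hull [3] and finite CG rank [4]. Morán and Dey [1] characterized closedness of the hull for one Lorentz constraint, and then for cones over strictly convex sets. The translates $b+\mathbf C$ are the simplest sets of that kind. We ask which cones retain a form of the polyhedral finiteness theorems.

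Related work treats finite generation up to symmetry for particular cones [6], integrality gaps for a given objective [7], and one round of cuts for the quadratic moment hull [8]. For rational Lorentz cones, periodicity belongs to the tradition of reduction theory [9]. The main contribution here is the converse.

### Orbits and lattices

**Proposition 1** (Ratner; Mozes–Shah [10]). *Every closed $H$-invariant proper subset of $G/\Gamma_N$ is a finite union of closed orbits $Hg\Gamma_N$. For each of them, $Q_0\circ g$ is a multiple of an integer form.*

This is a standard consequence of the cited theorems. Since $H$ is maximal among connected subgroups of $G$, its orbits are dense or closed of finite volume. Closed orbits give rational forms by Borel density, and any infinite sequence of distinct closed orbits equidistributes.

**Proposition 2** (Kleinbock [11, Theorem 2.2]). *There is $c_0=c_0(m)>0$ with the following property. Let $\Lambda\subseteq\mathbb R^m$ be a lattice of covolume one, let $g:\mathbb R^d\to G$ be polynomial of degree at most two, and let $0<\rho\le1$. Suppose that every nonzero subgroup $\Lambda'\subseteq\Lambda$ satisfies*
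$$\sup_{|\zeta|\le1}{\rm covol}(g(\zeta)\Lambda')\ge\rho^{{\rm rank}\,\Lambda'}.$$
*Then ${\rm sys}(g(\zeta)\Lambda)\ge c_0\rho$ for some $|\zeta|\le1$.*

**Proposition 3** ([12, §15]). *The primitive integer zeros of a nondegenerate integer quadratic form fall into finitely many orbits under its integer automorphism group.*

### Lattice width

**Proposition 4.**

1. (Flatness [13].) *A full-dimensional convex set in $\mathbb R^n$ without integer points has lattice width at most $\omega(n)$, where $\omega$ is nondecreasing.*
2. (Sebő [14].) *As the dimension grows, there are full-dimensional lattice simplices of arbitrarily large lattice width whose only integer points are their vertices.*
3. (See Erdahl [15].) *The Gosset polytope $2_{21}$ is a lattice polytope in $\mathbb R^6$ inscribed in an ellipsoid without interior lattice points. No other quadric contains its vertices. In particular, its lattice width is at least two.*

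## Main Results

### 1. Universality of curved cones

**Theorem 1.** *Let $\mathbf C\subseteq\mathbb R^m$, $m\ge3$, be a regular cone, and let $U$ be a nonempty connected curved set of boundary rays. If $U$ is not contained in the boundary of a rational Lorentz cone, then $\mathbf C$ is universal. In particular, every smooth cone is either a rational Lorentz cone or universal.*

The first assertion applies to the exponential cone, to power cones with exponent in $(0,1)\setminus\{1/2\}$, and to $p$-norm cones with $1<p<\infty$, $p\ne2$. The theorem fails with $C^1$ in place of $C^2$ when $m\ge4$, and with $C^3$ in place of $C^4$ when $m=3$ (Example 1).

**Remark.** For irrational Lorentz cones, Theorem 1 is the orbit closure theorem behind the Oppenheim conjecture. The closest nonlinear result is due to Smith [16]. He uses Ratner's theorems to characterize rational quadrics, among nondegenerate $C^4$ hypersurfaces, as those least well approximated by rational points. Theorem 1 concerns the position of the whole cone relative to the lattice, under congruence conditions, which is what integer hulls require.

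### 2. Failure of cutting planes

**Theorem 2.** *Let $\mathbf C\subseteq\mathbb R^m$ be universal and let $b\in\mathbb Q^m\setminus\mathbb Z^m$.*

1. *The set $b+\mathbf C$ does not have bounded gap, and its CG rank is infinite.*
2. *If $m\ge7$, its 2-term rank, and hence its split rank, is infinite.*
3. *For every $k$ there are a lattice simplex $\Delta$ and a rational affine function $\lambda$, depending only on $k$, such that*
$$\{(x,u):u\in\Delta,\ x-\lambda(u)e_1\in\mathbf C\}$$
*has infinite $k$-term rank.*

### 3. Characterization of rational Lorentz cones

**Theorem 3.** *Let $\mathbf C\subseteq\mathbb R^m$, $m\ge3$, be a smooth cone and let $b\in\mathbb Q^m\setminus\mathbb Z^m$. The following are equivalent.*

1. *$\mathbf C$ is a rational Lorentz cone.*
2. *$b+\mathbf C$ is periodic.*
3. *$b+\mathbf C$ has bounded gap.*

*These conditions imply that $b+\mathbf C$ has finite split rank. For $m\ge7$ they are equivalent to it.*

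We do not decide the last equivalence for $3\le m\le6$.

**Remark.** Closedness does not imply these conditions. Take $\mathbf C=\{x_1^4+x_2^4\le x_3^4,\ x_3\ge0\}$ and $b=(\frac12,\frac12,0)$. By parity, $b+\mathbf C$ has no integer point on its boundary, so the convex hull of its integer points is closed [2]. All three conditions fail.

## Proofs

### 1. Universality of curved cones

The rescaling below follows Benzécri and Elkies [17]. Step 2 adapts the recurrence argument of Eskin, Margulis and Mozes [18].

Suppose that $\mathbf C$ is not universal, and fix a group $\Gamma=\Gamma_N$ for which Definition 2 fails. The set
$$Z=\{g\in G:g^{-1}\mathbf L\in\overline{\Gamma\mathbf C}\}$$
is closed and satisfies $HZ\Gamma=Z$. Every Lorentz cone has the form $g^{-1}\mathbf L$, so $Z\ne G$. By Proposition 1,
$$\mathcal Q=\{Q_0\circ g:g\in Z\}$$
is a finite union of $\Gamma$-orbits of multiples of integer forms. In particular, **every bounded set of forms contains only finitely many elements of $\mathcal Q$**.

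We show that $U$ lies on the boundary of a rational Lorentz cone.

#### Step 1: Rescaling the boundary

Call a sequence of regular cones $\mathbf C_j$ *asymptotically parabolic* if $\partial\mathbf C_j$ contains a graph $\{(x,f_j(x),1):|x|\le R_j\}$, where $R_j\to\infty$ and $f_j\to|x|^2$ in $C^2$ on compact sets.

Such a sequence converges to $\mathbf L$. Indeed, any limit contains all points $(x,|x|^2,1)$, and so contains $\mathbf L$. The tangent hyperplanes of the graphs support $\mathbf C_j$. Hence any limit satisfies all inequalities $y-2\xi^Tx+|\xi|^2z\ge0$, and these define $\mathbf L$.

A *chart* consists of $g_0\in G$ and a function $f$ on an open ball of $\mathbb R^d$, with positive definite Hessian, such that the rays through $(x,f(x),1)$ form an open subset of $g_0U$. Put $W_\xi=(\frac12\nabla^2f(\xi))^{1/2}$. For $t>0$, let $F(\xi,t)\in G$ be the positive multiple of
$$(x,y,z)\mapsto\Big(\frac{W_\xi(x-z\xi)}t,\ \frac{y-f(\xi)z-\nabla f(\xi)^T(x-z\xi)}{t^2},\ z\Big)$$
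with determinant one. It carries the rays over the graph of $f$ to those over the graph of
$$f^{\xi,t}(x)=t^{-2}\big[f(\xi+tW_\xi^{-1}x)-f(\xi)-t\nabla f(\xi)^TW_\xi^{-1}x\big].$$
If $t\to0$ and $\xi$ stays in a compact subset of the ball, the cones $F(\xi,t)g_0\mathbf C$ are asymptotically parabolic.

For $f=|x|^2$, the map $F(\xi,t)$ is the following element of $H$:
$$h(\xi,t)(x,y,z)=\big(x-z\xi,\ (y-2\xi^Tx+|\xi|^2z)/t,\ tz\big).$$
For fixed $\tau>0$, we have
$$F(\xi+tW_\xi^{-1}\zeta,\tau t)=(I+o(1))\,h(\zeta,\tau)F(\xi,t)\qquad(t\to0),\tag{1}$$
uniformly for $|\zeta|\le1$ and $\xi$ in a compact set. To see this, write the left side in the coordinates given by $F(\xi,t)$. It then has the form defining $F(\zeta,\tau)$, with $f^{\xi,t}$ in place of $f$ and a matrix tending to $I$ in place of $W$.

A *bounded zoom* is a sequence $(\xi_j,t_j)$ such that $t_j\to0$, the $\xi_j$ stay in a compact subset of the ball, and ${\rm sys}(F(\xi_j,t_j)g_0\mathbb Z^m)$ is bounded away from zero.

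#### Step 2: Finding a bounded zoom

**Lemma 1.** *Every chart has a bounded zoom.*

*Proof.* Let $V$ be a subspace of dimension $0<i<m$. For $\zeta$ outside a proper algebraic set, $V$ does not contain $(\zeta,|\zeta|^2,1)$, and $y-2\zeta^Tx+|\zeta|^2z$ does not vanish identically on $V$.

For such $\zeta$, the space $h(\zeta,1)V$ projects injectively to the $(x,y)$-coordinates, and $y$ is not identically zero on it. It therefore has a nonzero Plücker coordinate involving $y$ but not $z$. Replacing $h(\zeta,1)$ by $h(\zeta,\tau)$ multiplies this coordinate by $1/\tau$.

By compactness of the Grassmannians and Minkowski's theorem, there is $c_1=c_1(m)>0$ such that
$$\sup_{|\zeta|\le1}{\rm covol}(h(\zeta,\tau)\Lambda')\ge c_1\tau^{-1}{\rm sys}(\Lambda)^i$$
for every lattice $\Lambda$ and every subgroup $\Lambda'$ of rank $0<i<m$.

Fix $\tau<1/2$ with $c_1/\tau\ge(4/c_0)^i$ for all these $i$. Apply Proposition 2 with $\rho=\min\{1,4\,{\rm sys}(\Lambda)/c_0\}$. For every $\Lambda$ of covolume one, we obtain $|\zeta|\le1$ with
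$${\rm sys}(h(\zeta,\tau)\Lambda)\ge\min\{c_0,4\,{\rm sys}(\Lambda)\}.$$

Start at the center $\xi_0$ of the ball, with $t_0$ small. Choose $\zeta_j$ in this way for $\Lambda_j=F(\xi_j,t_j)g_0\mathbb Z^m$, and set
$$\xi_{j+1}=\xi_j+t_jW_{\xi_j}^{-1}\zeta_j,\qquad t_{j+1}=\tau t_j.$$
The $\xi_j$ stay within $O(t_0)$ of $\xi_0$. By (1), ${\rm sys}(\Lambda_{j+1})\ge\min\{c_0/2,\,2\,{\rm sys}(\Lambda_j)\}$. ∎

#### Step 3: Short vectors of a rational form

Here we use the norm $\|(x,y,z)\|^2=2|x|^2+y^2+z^2$. Let $\Lambda$ be a lattice on which a nonzero multiple of $Q_0$ is integer valued. Put
$$T=\{(\xi,t)\in\mathbb R^d\times(0,\infty):\|h(\xi,t)v\|\ge\rho\text{ for all }v\in\Lambda\setminus\{0\}\}.$$
Call $\xi$ a *cusp* if the ray through $(\xi,|\xi|^2,1)$ contains a nonzero point of $\Lambda$. There are at most countably many cusps.

**Lemma 2.** *For all sufficiently small $\rho>0$:*

1. *If $\xi$ is not a cusp, then $(\xi,t)\in T$ for arbitrarily small $t$.*
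2. *Every $(\xi,t)\in T$ with $|\xi|\le1$ and $t\le1$ is joined to $(\xi,1)$ by a path in $T'=T\cap\{|\xi|\le3,\ t\le2\}$.*

*Proof.* The bilinear form of $Q_0$ is $H$-invariant and takes discrete values on $\Lambda$. For small $\rho$ and any fixed $(\xi,t)$, the vectors $v\in\Lambda$ with $\|h(\xi,t)v\|\le\rho$ are therefore isotropic and mutually orthogonal. By the signature of $Q_0$, they lie on one line.

For an isotropic vector $v=z(\xi_v,|\xi_v|^2,1)$,
$$\|h(\xi,t)v\|=|z|\,(|\xi-\xi_v|^2+t^2)/t.$$
This is less than $\rho$ on an open Euclidean ball tangent to $\{t=0\}$ at $\xi_v$. For $v=(0,y,0)$, the corresponding region is the half-space $t>|y|/\rho$.

Thus $T$ is the complement of a locally finite family of such regions, whose closures in $\{t>0\}$ are pairwise disjoint. A segment $\{\xi\}\times(0,t)$ missing $T$ lies in a single region, so $\xi$ is a cusp. This proves 1.

Decrease $\rho$ so that $T$ contains $\{|\xi|\le1,\ t=1\}$. The vertical segment from $(\xi,t)$ to $(\xi,1)$ misses the half-space and crosses finitely many balls. The midpoint of a vertical chord has height equal to the radius, so these balls have radius less than one. Replace each chord by an arc on the boundary sphere that avoids the point of tangency. The resulting path lies in $T'$. ∎

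#### Step 4: From a bounded zoom to an exact quadric

**Lemma 3.** *Let $(\xi_j,t_j)$ be a bounded zoom. For infinitely many $j$, the boundary of $\mathbf C$ coincides, near the ray over $\xi_j$, with the boundary of a rational Lorentz cone.*

*Proof.* By Mahler's compactness criterion, we may pass to a subsequence and write $F(\xi_j,t_j)g_0=a_j\gamma_j$, with $\gamma_j\in\Gamma$ and $a_j\to a\in G$. Step 1 gives $\gamma_j\mathbf C\to a^{-1}\mathbf L$, so $a\in Z$. Hence Lemma 2 applies to $\Lambda=a\mathbb Z^m$. Fix its sets $T$ and $T'$.

Since $aa_j^{-1}\to I$, the implicit function theorem shows that the cones $\mathbf C_j=a\gamma_j\mathbf C$ are asymptotically parabolic. Write their graphing functions as $|x|^2+\varphi_j(x)$, so that $\varphi_j\to0$ in $C^2$ on compact sets. The ray over $\xi_j$ now lies over a point tending to $0$. The cone $(a\gamma_j)^{-1}\mathbf L$ is rational. It therefore suffices to prove that
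$$\varphi_j=0\text{ on the unit ball for all large }j.$$

Define the continuous function
$$E_j(\xi,t)=\max\{|\varphi_j(\xi)|/t^2,\ |\nabla\varphi_j(\xi)|/t\}.$$

**Claim.** *There is $\eta>0$ such that, for all large $j$, $E_j$ does not take the value $\eta$ on $T'$.*

By Mahler's criterion there is a compact set $A\subseteq G$ with $h(\xi,t)a\in A\Gamma$ for all $(\xi,t)\in T$. Define $p_{\alpha,\beta}\in G$ by
$$p_{\alpha,\beta}(x,y,z)=(x,\ y-\beta^Tx-\alpha z,\ z).$$
For $g\in A$ and $\max\{|\alpha|,|\beta|\}=\eta\le1$, the forms $Q_0\circ g$ and $Q_0\circ p_{\alpha,\beta}g$ are distinct, uniformly bounded, and at distance $O(\eta)$. Choose $\eta$ so small that they never both belong to $\mathcal Q$.

Suppose that $E_j(\xi'_j,t'_j)=\eta$ along a subsequence, with $(\xi_j',t_j')\in T'$. Put $h_j=h(\xi'_j,t'_j)$. Passing to a further subsequence, we may assume
$$\varphi_j(\xi'_j)/t_j'^2\to\alpha,\qquad \nabla\varphi_j(\xi'_j)/t'_j\to\beta,\qquad h_ja=g_j\gamma'_j,$$
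where $\gamma'_j\in\Gamma$ and $g_j\to g\in A$. Each $g_j$ lies in $Z$, so $g\in Z$.

The boundary of $h_j\mathbf C_j$ contains the graph of
$$|x|^2+\varphi_j(\xi'_j+t'_jx)/t_j'^2.$$
The Hessian of the second term tends to zero on compact sets. Hence this function converges in $C^2$ on compact sets to $|x|^2+\beta^Tx+\alpha$. By Step 1, $p_{\alpha,\beta}h_j\mathbf C_j\to\mathbf L$, that is,
$$\gamma'_j\gamma_j\mathbf C\to(p_{\alpha,\beta}g)^{-1}\mathbf L.$$
Thus $p_{\alpha,\beta}g\in Z$ as well. This contradicts the choice of $\eta$ and proves the claim.

For large $j$, we have $E_j(\xi,1)<\eta$ whenever $|\xi|\le1$. By the claim and Lemma 2(2),
$$|\varphi_j(\xi)|<\eta t^2\qquad\text{for all }(\xi,t)\in T\text{ with }|\xi|\le1,\ t\le1.$$
By Lemma 2(1), $\varphi_j$ vanishes at every point of the unit ball that is not a cusp. By continuity it vanishes on the whole ball. ∎

#### Step 5: Extending the quadric

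By Lemmas 1 and 3, there is a rational Lorentz cone $\mathbf C_0$ such that the open set
$$\Omega=\{R\in U:\partial\mathbf C\text{ and }\partial\mathbf C_0\text{ coincide near }R\}$$
is nonempty. Let $R\in U$ be a boundary point of $\Omega$.

Choose $g_0\in G$ carrying $\mathbf C_0$ to $\mathbf L$ and $R$ to the ray through $(0,0,1)$. By continuity, the two boundaries have the same tangent hyperplane along $R$. We obtain a chart $f=|x|^2+\varphi$ near $0$. The function $\varphi$ vanishes on an open set accumulating at $0$. Its derivatives at $0$ therefore vanish up to order two, and up to order four if $m=3$. Put $\Lambda=g_0\mathbb Z^m$.

**Case 1: $R$ is irrational.** Here $F(0,t)=h(0,t)$, and $0$ is not a cusp. Lemma 2(1) gives a bounded zoom $(0,t_j)$. By Lemma 3, $\partial\mathbf C$ is a quadric near $R$. This quadric shares an open set with $\partial\mathbf C_0$, so $R\in\Omega$, a contradiction.

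**Case 2: $R$ is rational and $m=3$.** Consider $(\xi,t)=(s,s^2)$ as $s\to0$, $s\neq0$. Let $v_0=(0,0,z_0)$ be primitive in $\Lambda$. Then
$$h(s,s^2)v_0=z_0(-s,1,s^2)$$
has length bounded above and bounded away from zero. If $v\in\Lambda$ and $h(s,s^2)v$ is sufficiently short, then $v$ is isotropic and orthogonal to $v_0$. It is then an integer multiple of $v_0$, and so $v=0$. Thus ${\rm sys}(h(s,s^2)\Lambda)$ is bounded away from zero.

Since $\varphi(s)=o(s^4)$, $\varphi'(s)=o(s^2)$ and $\varphi''(s)=o(1)$, we have $F(s,s^2)=(I+o(1))h(s,s^2)$. Every sequence of nonzero $s_j\to0$ therefore gives a bounded zoom. By Lemma 3, the graph of $f$ is locally a nondegenerate conic at every small $s\ne0$.

On each side of $0$, the graph thus lies on a single conic. This conic meets $y=x^2$ at $0$ with multiplicity at least five. By Bézout's theorem it is that parabola. Again $R\in\Omega$, a contradiction.

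If $m=3$, we conclude that $\Omega=U$. If $m\ge4$, Case 1 shows that the boundary of $\Omega$ in $U$ is countable. A countable set does not disconnect a connected manifold of dimension at least two, so $\Omega$ is dense in $U$. In both cases $U$ lies on $\partial\mathbf C_0$.

Finally, let $\mathbf C$ be smooth and not universal. A point of a cross-section farthest from the origin has definite second fundamental form. Let $U$ be a component of the set of rays where this form is definite. We have shown that $U$ lies on the boundary of a rational Lorentz cone $\mathbf C_0$. By continuity the form is also definite on $\overline U$. Thus $U$ is open and closed, it contains all boundary rays, and $\mathbf C=\mathbf C_0$. This proves Theorem 1. ∎

**Example 1 (The differentiability is needed).** For $m\ge4$, take
$$\mathbf C=\{yz\ge|x|^2+\max(x_1,0)^2,\ y,z\ge0\}.$$
Its boundary is of class $C^{1,1}$ away from the apex.

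For $m=3$, fix a small rational $a\ne0$ and put
$$\ell=4x+3y-5,\qquad P_1=x^2+(1+7a)y^2+10ax-\kappa,\qquad P_2=P_1+a\ell^2.$$
Choose $\kappa\in\mathbb Q$ so that $\ell=0$ is tangent to $P_1=0$, at a point $p$ near $(\frac45,\frac35)$. The polynomial $P_1$ is even in $y$, and $P_2$ is symmetric in $x,y$. Follow $P_1=0$ from the positive $x$-axis to $p$, then $P_2=0$ to the diagonal, and extend by the symmetries of the square. The two conics have four-point contact at $p$, so the result is a convex $C^3$ curve. Let $\mathbf C$ be the cone over the region it bounds.

Neither cone is a Lorentz cone. Each has a compact cross-section $\Sigma$ made of finitely many sectors of rational ellipsoids, taken about a common interior point. Let $v\in\mathbb Z^m\cap{\rm int}\,\mathbf C$, and let $\delta$ be the distance from the trace of its ray to $\partial\Sigma$. The integer form of its sector satisfies $1\le Q(v)=O(|v|^2\delta)$. A ball of fixed radius rolls inside $\Sigma$. Comparison with the cone over such a ball gives
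$${\rm vol}(\mathbf C\cap(v-\mathbf C))\ge c\,(|v|^2\delta)^{m/2}\ge c'>0.$$
For a universal cone this volume can be made arbitrarily small: take $v=\gamma^{-1}e_m$ with $\gamma\mathbf C$ close to a narrow cone around $e_m$. So neither cone is universal.

### 2. Failure of cutting planes

Let $q\ge2$ be the order of $b$ modulo $\mathbb Z^m$. The group $SL_m(\mathbb Z)$ is transitive on classes of order $q$ and preserves universality, so we may assume $b=e_1/q$.

For $\gamma\in\Gamma_q$, the map $x\mapsto\gamma(x-b)+b$ is affine unimodular and carries $b+\mathbf C$ to $b+\gamma\mathbf C$. In parts 1 and 2, we may therefore assume that $\mathbf C$ is as close as we wish to any chosen Lorentz cone. Gaps and ranks do not change.

#### Step 1: Gaps and CG rank

Any linear function bounded below on $(b+\mathbf C)\cap\mathbb Z^m$ is nonnegative on $\mathbf C\cap\mathbb Z^m$, and hence on $\mathbf C$.

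Given $M>0$, arrange that $e_m\in{\rm int}\,\mathbf C$ and $\mathbf C\subseteq\{x_m\ge M|x_1|\}$. All integer points of $b+\mathbf C$ then satisfy $x_m\ge M/q$. Also, every nonzero integer vector $c$ in the dual cone satisfies $c^Te_m\ge1$.

It follows that $b+De_m$ satisfies every valid inequality of gap at most $D$. By induction, it also follows that the $r$th CG closure contains $b+re_m+\mathbf C$. So any gap bound, and the CG rank, must be at least $M/q$. Since $M$ is arbitrary, part 1 follows.

#### Step 2: Deep pyramids have large rank

The next lemma is a pure integer, $k$-term version of the height arguments in [19].

**Lemma 4.** *Let $\Delta\subseteq\mathbb R^n$ be a full-dimensional lattice polytope, and let $u^\circ\in{\rm int}\,\Delta$. Assume that its lattice width exceeds $\omega(k)$, or that $k=2$ and its lattice width is at least two. For every $r$ there is $s_r$ with the following property.*

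*Let $K$ be a closed convex set in variables $(u,w,u')$, whose integer points satisfy $w\ge M$ for some $M\in\mathbb Z$. If $K$ contains $\Delta\times\{M\}\times\{0\}$ and $(u^\circ,M-s,0)$ with $s\ge s_r$, then its $k$-term rank exceeds $r$.*

*Proof.* We first show that $\mathbb Z^n$ is not covered by $k$ closed half-spaces missing ${\rm int}\,\Delta$. Otherwise their complement $O$ is an open convex set without integer points. It is invariant under a subspace $V$ of codimension at most $k$.

Let $V'$ be the smallest rational subspace containing $V$. By Kronecker's theorem, $O$ misses $\mathbb Z^n+V'$. Flatness in $\mathbb R^n/V'$ bounds the lattice width of $\Delta$ by $\omega(k)$. If $k=2$, then $O$ must be a slab, since it cannot contain arbitrarily large balls. The slab is rational, so the width is at most one. In either case we contradict the hypothesis.

Consequently there is $\varepsilon\in(0,1)$ such that $\mathbb Z^n$ is not covered by $k$ convex sets missing
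$$\Delta_\varepsilon=(1-\varepsilon)\Delta+\varepsilon u^\circ.$$
If there were none, we could enlarge each convex set to a closed half-space touching $\Delta_\varepsilon$ and take a limit as $\varepsilon\to0$.

Choose $\kappa\ge1$ such that $\max_\Delta\ell_0\le\kappa\ell_0(u^\circ)$ for every affine function $\ell_0$ nonnegative on $\Delta$. Put $\theta=\varepsilon/(2\kappa)$. Translate so that $M=0$, and restrict all cuts to $u'=0$. We show that $(u^\circ,-\theta s)$ survives one round when $s\ge2/\varepsilon$.

Pick an integer $\sigma\in[\varepsilon s/2,\varepsilon s]$. Then $K$ contains $\Delta_\varepsilon\times\{-\sigma\}$. Let $\ell_0(u)+aw\ge0$ be a $k$-term cut, and note that $\ell_0\ge0$ on $\Delta$. If the cut removes $(u^\circ,-\theta s)$, then $a>0$ and
$$\max_\Delta\ell_0<\kappa a\theta s\le a\sigma.$$
The cut then removes all of $\Delta_\varepsilon\times\{-\sigma\}$, so each of its $k$ convex sets misses this set. At the integer level $w=-\sigma$, this contradicts the choice of $\varepsilon$.

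The base $\Delta\times\{0\}$ survives every round. Iterating proves the lemma with $s_r=2/(\varepsilon\theta^r)$. ∎

#### Step 3: Split rank of a translate

Let $m\ge7$, and let $\Delta$ be the Gosset polytope. Its circumscribed ellipsoid has no interior lattice points, so differences of distinct vertices are primitive. We may thus assume that $0$ and $e_1$ are vertices.

Write that ellipsoid as $\{\psi\le1\}$, where $\psi$ is quadratic with minimum zero. The ellipsoid
$$\mathcal E=\{(u,u')\in\mathbb R^6\times\mathbb R^{m-7}:\psi(u)+|u'|^2\le1\}$$
has no interior integer points. By strict convexity, $b'=e_1/q\in\mathbb R^{m-1}$ lies in its interior.

For a large integer $M$, take $\mathbf C$ close to the Lorentz cone generated by $(\mathcal E-b')\times\{M-\frac12\}$. Then:

- The part of $b+\mathbf C$ with $x_m\le M-1$ projects into ${\rm int}\,\mathcal E$. All integer points therefore satisfy $x_m\ge M$.
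- The set $b+\mathbf C$ contains $\mathcal E\times\{M\}$, and hence a copy of $\Delta$ at height $M$.

Let $u^\circ$ be the midpoint of $e_1/q$ and a fixed interior point of $\Delta$. By convexity, $b+\mathbf C$ contains the point over $(u^\circ,0)$ at height $M/2$. As $M$ is arbitrary, Lemma 4 proves part 2.

#### Step 4: Disjunctions of any fixed size

By Proposition 4(2), choose a lattice simplex $\Delta$ of width greater than $\omega(k)$ whose only integer points are its vertices. Let $\lambda$ equal $-1/3$ at one vertex and $1/3$ at the others. Choose $u^\circ\in{\rm int}\,\Delta$ with $\lambda(u^\circ)=0$, and $N$ such that $N\lambda$ has integer coefficients.

Let $K(\mathbf C)$ be the set in part 3. For $\gamma\in\Gamma_N$, the affine unimodular map
$$(x,u)\mapsto\big(\gamma x+\lambda(u)(e_1-\gamma e_1),\ u\big)$$
carries $K(\mathbf C)$ to $K(\gamma\mathbf C)$. For a large integer $M$, take $\gamma\mathbf C$ close to
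$$\{x_m\ge3(M-\tfrac14)\,|(x_1,\dots,x_{m-1})|\}.$$
Then $\gamma\mathbf C$ contains $\pm e_1/3+Me_m$ and lies in $\{x_m\ge3(M-\frac12)|x_1|\}$.

At an integer point of $K(\gamma\mathbf C)$ we have $|x_1-\lambda(u)|\ge1/3$, so $x_m\ge M$. On the other hand, $K(\gamma\mathbf C)$ contains $\{Me_m\}\times\Delta$ and $(0,u^\circ)$. Lemma 4 proves part 3. ∎

### 3. Characterization of rational Lorentz cones

By Step 1 of the preceding proof, every valid inequality for $b+\mathbf C$ has finite gap. Symmetries preserve gaps, so 2 implies 3. By Theorems 1 and 2, condition 3 implies 1, and so does finite split rank when $m\ge7$.

It remains to derive periodicity and finite split rank from 1. Put $Y=\mathbb Z^m-b$ and $S=\mathbf C\cap Y$. Let $Q(v)=B(v,v)$ define $\mathbf C$, with the symmetric bilinear form $B$ integer valued on $\mathbb Z^m+\mathbb Zb$. The cone $\mathbf C$ is self-dual under $B$. Constants below depend only on $Q$ and $b$.

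#### Step 1: Points deep in the cone

**Lemma 5.**

1. *There is $R$ such that, if $y\in\mathbf C\setminus{\rm int\,conv}\,S$ and $Q(y)$ is large enough, then $B(e,y)\le R$ for some nonzero $e\in\mathbb Z^m\cap\partial\mathbf C$.*
2. *Fix $R'$. Let $e\in\mathbb Z^m\cap\partial\mathbf C$ be nonzero, and let $y\in\mathbf C$ satisfy $B(e,y)\in B(e,Y)\cap(0,R']$. If $Q(y)$ exceeds a bound independent of $e$, then $y\in{\rm conv}\,S$.*

*Proof.* Consider the Euclidean norm
$$|v|_y^2=2B(v,y)^2/Q(y)-Q(v).$$
The functional $B(w,\cdot)$ has norm $|w|_y$, and the ball of radius $\sqrt{Q(y)/2}$ about $y$ lies in $\mathbf C$. Let $\Lambda^*=\{w:B(w,\mathbb Z^m)\subseteq\mathbb Z\}$. Its vectors have bounded denominators.

In part 1, an open half of this ball misses $Y$. Flatness gives a nonzero $w\in\Lambda^*$ with $|w|_y=O(Q(y)^{-1/2})$. Since $|Q(w)|\le|w|_y^2$, we get $Q(w)=0$ when $Q(y)$ is large. Then $|B(w,y)|=|w|_y\sqrt{Q(y)/2}=O(1)$. A bounded multiple of $\pm w$ is the required $e$.

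In part 2, suppose $y\notin{\rm conv}\,S$. Apply the same argument in the hyperplane $\{v:B(e,v)=B(e,y)\}$. It gives $w\in\Lambda^*\setminus\mathbb Re$ and $s\in\mathbb R$ with $|w+se|_y=O(Q(y)^{-1/2})$. Also $|e|_y\le R'\sqrt{2/Q(y)}$.

For large $Q(y)$, discreteness forces first $B(w,e)=B(w+se,e)=0$, and then $Q(w)=Q(w+se)=0$. The signature of $Q$ gives $w\in\mathbb Re$, a contradiction. ∎

#### Step 2: Periodicity

The affine functions nonnegative on $S$ form a closed pointed cone, which is generated by its extreme rays. Write an extreme function as $\ell=B(c,\cdot)-\delta$, with $c\in\mathbf C$. If $\delta\le0$, it is nonnegative on $\mathbf C$. We show that the rays with $\delta>0$ are rational and form finitely many orbits under the linear maps preserving $\mathbf C$ and $Y$. By extremality, $\delta=\inf_SB(c,\cdot)$.

**Case 1: $c\in\partial\mathbf C$.** Suppose the ray of $c$ is irrational. By density, some $y\in Y$ has $0<B(c,y)<\delta/2$. For all large $s$, the cone $\mathbf C$ contains a ball of fixed radius about $y+sc$. There are arbitrarily large $s$ with $sc$ arbitrarily close to $\mathbb Z^m$. This gives a point of $S$ with $\ell<0$, which is impossible.

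So the ray of $c$ is rational. Our group has finite index in the integer automorphism group of $Q$, and Proposition 3 gives finitely many orbits.

**Case 2: $c\in{\rm int}\,\mathbf C$.** The function $\ell$ has finitely many zeros on $S$. Elsewhere on $S$ it is at least a positive multiple of $1+|y|$. If an affine function $g$ vanishes on these zeros, then $\ell\pm\varepsilon g\ge0$ on $S$ for small $\varepsilon$. By extremality, the zeros therefore include linearly independent points $y^1,\dots,y^m$. Let $\bar y$ be their average.

We claim that $Q(\bar y)$ is bounded independently of $\ell$. If it is large, Lemma 5(1) gives $e$ with $0<\bar z=B(e,\bar y)\le R$. Put $z_i=B(e,y^i)\in\mathbb Z\cap[0,mR]$.

If $z_i=0$, then $y^i=\rho_ie$ with $0\le\rho_i<1$, since otherwise $y^i-e\in S$ would violate $\ell\ge0$. Hence
$$y'=\bar y-e-\frac1m\sum_{z_i=0}y^i$$
satisfies $B(e,y')=\bar z$ and $Q(y')\ge Q(\bar y)-4R$. In particular $y'\in\mathbf C$.

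By Lemma 5(2), the points $(z_i/\bar z)y'$ with $z_i>0$ lie in ${\rm conv}\,S$. Averaging them with the $y^i$ for which $z_i=0$ gives $\bar y-e\in{\rm conv}\,S$. But $\ell(\bar y-e)<0$. This proves the claim.

The numbers $B(y^i,y^j)$ are nonnegative integers with sum $m^2Q(\bar y)$. So only finitely many Gram matrices occur. The lattice $\{a\in\mathbb Q^m:\sum a_iy^i\in\mathbb Z^m\}$ contains $q\mathbb Z^m$ with an index determined by the Gram matrix, so it too has finitely many possibilities.

If two tuples have the same Gram matrix and the same lattice, the linear map between them preserves $Q$, $\mathbf C$, $\mathbb Z^m$ and $Y=y^1+\mathbb Z^m$. This proves periodicity.

#### Step 3: Finite split rank

We use the slicing argument of [20]. Let $g$ be an integer affine function with $g\ge-D$ on a closed convex set, where $D\in\mathbb N$. Suppose that $r$ rounds of splits empty each slice $g=-i$, $1\le i\le D$. Then $g\ge0$ holds after $D(r+1)$ rounds.

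Indeed, once $g\ge-i$ holds, the slice $g=-i$ is a face. A convex combination lying in a face uses only points of that face, so $r$ more rounds empty it. The split $g\le-i$ or $g\ge1-i$ then yields $g\ge1-i$.

Put $K=b+\mathbf C$. We show by induction on $n$ that some number $r(n)$ of rounds empties every section $K\cap E$ without integer points, where $E$ is a rational affine subspace of dimension at most $n$.

If $E$ meets $K$ but not its interior, then $Q(x-b)\le0$ on $E$. Its zero set in $E$ is a rational affine subspace, so $K\cap E$ is a rational point or ray. We may therefore assume $E={\rm aff}(K\cap E)$.

If $E$ has no integer point, it lies inside one open split. Otherwise flatness gives an integer affine function $g$, nonconstant on $E$, with $-\omega(n)-2\le g\le-1$ on $K\cap E$. The slicing argument completes the induction.

Finally, $K$ is periodic, so it has some integer gap bound $D$. Apply the slicing argument to all valid inequalities of gap at most $D$. The split rank of $K$ is at most $D(r(m-1)+1)$. This proves Theorem 3. ∎
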